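# Size of tight formulations for discrete multi-module capacitated lot-sizing problems with multiple items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many inequalities are needed, allowing arbitrary auxiliary variables, to describe the convex hull of the discrete lot-sizing problem with $m$ items, $n$ capacitated modules, and $T$ periods. For one module, linearly many are known to suffice. For fixed $m\ge1$ and $n\ge3$, we prove that the worst case lies between $T^{mn-o(1)}$ and $O(T^{mn+1})$, without or with backlogging. For $n=2$ and $m\ge2$, the lower bound is $T^{2m-1-o(1)}$. If backlogging is forbidden and the stocks of $k\ge1$ items are limited to a fixed multiple (at least three) of the largest capacity, the exponent is exactly $mn-k+1$, provided that $n\ge3$, or $n=2$ and $k\ge2$. These bounds need no complexity assumption, and the hard instances have integer data polynomially bounded in $T$.

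*Keywords:* Multi-module capacitated lot-sizing; Multi-item discrete lot-sizing; Extended formulation; Extension complexity; Mixed integer rounding

## 1. Introduction

Discrete lot-sizing is the problem of meeting demands over a finite horizon with machines or trucks, called modules, that either run at full capacity or stay idle. Kulkarni and Bansal [7] introduced the version in which $m$ items share $n$ modules of time-invariant capacities $C^1<\dots<C^n$. Given demands $d^i_t\ge0$ for items $i\in\mathcal M=\{1,\dots,m\}$ and periods $t\in\mathcal T=\{1,\dots,T\}$, and writing $\mathcal N=\{1,\dots,n\}$, its feasible region is

$$s^i_{t-1}-r^i_{t-1}+\sum_{j\in\mathcal N}C^jy^{i,j}_t=d^i_t+s^i_t-r^i_t,\quad t\in\mathcal T,\ i\in\mathcal M,\tag{1a}$$

$$\sum_{i\in\mathcal M}y^{i,j}_t\le1,\quad t\in\mathcal T,\ j\in\mathcal N,\tag{1b}$$

$$y^i_t\in\{0,1\}^n,\quad s^i_t,r^i_t\ge0,\quad t\in\mathcal T,\ i\in\mathcal M.\tag{1c}$$

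Here $y^{i,j}_t$ indicates that module $j$ produces item $i$ in period $t$. The variables $s^i_t$ and $r^i_t$ are stock and backlog, with $s^i_0=r^i_0=0$. We consider three problems, the first two under their names from [7]:

**$m$-DLS-MC-B**: the problem with backlogging, defined by (1);

**$m$-DLS-MC-WB**: the problem without backlogging, in which $r=0$;

**$m$-DLS-MC-L($k$)**: the problem without backlogging and with stock limits $s^i_t\le\gamma C^n$ for all $t$ and $i=1,\dots,k$, where $\gamma\ge3$ is a constant.

We refer to the first two together as $m$-DLS-MC-(W)B.

### 1.1. Tight formulations and their size

A *tight formulation* is a system of linear equations and inequalities, possibly with auxiliary variables, that projects onto the convex hull of the feasible region. It turns the problem into a linear program for every linear objective. Its *size* is its number of inequalities. The smallest size for a polyhedron $P$ is the *extension complexity* $\operatorname{xc}(P)$. The *worst-case size* of a problem is the largest extension complexity among its instances with at most $T$ periods. Throughout, $m,n,k,\gamma$ are fixed.

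For $n=1$, Miller and Wolsey [10] gave tight formulations of size $O(mT)$, so the number of items does not affect the exponent of $T$. For $m=1$, the dynamic program of [7] yields size $O(T^{n+1})$. It is natural to ask whether these two results combine, and whether cuts or new variables can remove the exponent $n$.

### 1.2. Contributions of this paper

We answer both questions negatively and obtain the following bounds on the worst-case size.

| Problem | Range | Lower bound | Upper bound |
|---|---|---|---|
| $m$-DLS-MC-(W)B | $n\ge3$, $m\ge1$ | $T^{mn-o(1)}$ | $O(T^{mn+1})$ |
| $m$-DLS-MC-(W)B | $n=2$, $m\ge2$ | $T^{2m-1-o(1)}$ | $O(T^{2m+1})$ |
| $m$-DLS-MC-L($k$) | $n\ge3$, $1\le k\le m$; or $n=2$, $2\le k\le m$ | $T^{mn-k+1-o(1)}$ | $O(T^{mn-k+1})$ |

In the last row, the dynamic programming network is a smallest formulation up to a factor $T^{o(1)}$. Without stock limits we do not determine the exponent exactly: a gap of one remains for $n\ge3$, and of two for $n=2$.

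The proof has two parts. First, we show that tight mixed integer rounding (MIR) inequalities carry a binary decision through arbitrarily many periods, and tight constraints (1b) pass it between items. A face of the convex hull can therefore simulate a program with $mn-k$ counters. Second, we combine a covering argument with a rank argument to show that $\kappa\ge2$ counters can force size $T^{\kappa+1-o(1)}$. The simulation also gives a conditional bound on running time for $n\ge3$ (Corollary 1).

*Organization of this paper.* Section 2 discusses related work, and Section 3 gives the upper bounds. Section 4 presents the simulation, and Section 5 analyzes the polytope to be simulated. Section 6 derives the lower bounds, and Section 7 concludes.

## 2. Literature review

*Multi-Module Lot-Sizing Problems.* Van Vyve [14] gave fast algorithms for one item and one module. Kulkarni and Bansal [7] solved the single-item problem in $O(T^{n+1})$ time and treated several items by dualizing (1b). For models that allow partial production, Bansal and Kianfar [2] derived valid inequalities, and Mehiri et al. [9] and Papadopoulos [11] recently gave algorithms for a fixed number of capacity values or breakpoints. We know of no earlier superlinear lower bound on the size of tight formulations of (1) for fixed $m$ and $n$. With linear costs, the single-item problem without backlogging is closely related to minimizing the weighted number of tardy jobs with $n$ distinct processing times. For that problem, Heeger and Hermelin [5] proved W[1]-hardness and, under the Exponential Time Hypothesis, excluded running times of exponent $o(n/\log n)$.

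*Lower Bounds for Extended Formulations.* Our starting point is the factorization theorem of Yannakakis [15] and its use with unique disjointness by Fiorini et al. [3]. Lower bounds for knapsack polytopes [12,16] apply to (1) when $n$ grows, but give no growth in $T$ for fixed $n$. Gajarský et al. [4] proved parameterized lower bounds for independent set polytopes, with an unspecified constant factor in the exponent. A nearly tight polynomial bound was recently obtained for spanning trees [17].

Two of our tools adapt known ideas. Lemma 2 is a large-alphabet version of the induction of Kaibel and Weltge [6], for a lopsided disjointness matrix of the kind studied by Sinha [13]. In Section 6, we force many copies of a number to agree using one equation and a sum of squares. This is the idea behind Behrend's average-free sets, which Abboud et al. [1] used for the same purpose.

## 3. Dynamic programming formulations

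Let $\tau^i_t=\sum_{t'\le t}y^i_{t'}\in\{0,\dots,T\}^n$ count the runs of each module for item $i$, and let $d^i_{1t}=\sum_{t'\le t}d^i_{t'}$. Then (1a) reads $s^i_t-r^i_t=C\cdot\tau^i_t-d^i_{1t}$. We apply the standard passage from dynamic programs to flows [8] to the states of [7].

**Theorem 1.** *The worst-case size is $O(T^{mn+1})$ for $m$-DLS-MC-(W)B and $O(T^{mn-k+1})$ for $m$-DLS-MC-L($k$).*

**Proof.** Take a node for each tuple $(t,\tau^1,\dots,\tau^m)$ that respects the stock constraints of period $t$. Each of the $(m+1)^n$ assignments of modules gives at most one arc from this node to the next layer. Unit flows from the initial node to layer $T$ are convex combinations of paths. Along a path, $y$ and the smallest values of $s$ and $r$ are linear functions of the arc indicators. With backlogging, we also add a common nonnegative variable to each pair $s^i_t,r^i_t$. This gives a tight formulation of size $O(T^{mn+1})$.

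Under a stock limit on item $i$, the period and the first $n-1$ entries of $\tau^i$ leave at most $\gamma+1$ values for the last entry. Each limit thus saves a factor of order $T$. □

## 4. Simulating counter programs

### 4.1. Counter programs

A *program* with $\kappa$ counters is a sequence of *blocks* $g=1,\dots,G$. Block $g$ has *options* $\ell=0,\dots,L_g$, and option $\ell$ adds a vector $A_{g,\ell}\in\mathbb Z^\kappa$ to the counters, which start at zero. Some blocks are marked as *reading blocks*. A *run* selects one option $\ell_g$ in each block such that

- all counters end at zero, and
- in each reading block, $\ell_g$ equals the value $v_g$ of counter 1 at the start of the block.

The *run polytope* is the convex hull of the indicator vectors $(z_{g,\ell})$ of the runs. With $A_{g,L_g+1}=0$, the *length* of the program is

$$\sum_{g=1}^G\sum_{\ell=0}^{L_g}\big(1+\|A_{g,\ell}-A_{g,\ell+1}\|_1\big).$$

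In this section we assume

$$n\ge3\text{ and }1\le k\le m,\qquad\text{or}\qquad n=2\text{ and }2\le k\le m,\tag{2}$$

and convert a program with $\kappa=mn-k$ counters into an instance without backlogging. Unit vectors are denoted by $e_j$, and $(x)^+=\max(x,0)$.

### 4.2. Capacities and demands

The horizon $T$ is fixed by the schedule in Section 4.4, which does not depend on the capacities. Let $w_1=2$, $w_2=3$, and $w_j=4$ for $j\ge3$. Put $B=3T+1$, $H=B^{n+1}$, and

$$C^2=3H+B^n,\qquad C^j=w_jH+B^{j-1}\quad(j\ne2).$$

For $\tau\in\{0,\dots,T\}^n$, division of $C\cdot\tau$ by $H$ has quotient $w\cdot\tau$. The base-$B$ digits of the remainder list the entries of $\tau$, the second entry being the most significant. In particular, $C\cdot\tau$ determines $\tau$.

Call items $1,\dots,k$ *tracked*. The other items have no demand before period $T$. For a tracked item and $t<T$, we specify a *coarse demand* $\delta^i_t\in\mathbb Z_+$ and a *threshold* $\theta^i_t\in\{0,\dots,3T\}$, both zero unless stated otherwise. We set

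$$d^i_{1t}=H\sum_{t'\le t}\delta^i_{t'}+B^n\theta^i_t.$$

The *coarse stock* is $\rho^i_t=w\cdot\tau^i_t-\sum_{t'\le t}\delta^i_{t'}$. Then $s^i_t<(\rho^i_t+1)H$, and

$$s^i_t\ge0\iff\rho^i_t\ge1\ \text{ or }\ \big(\rho^i_t=0\text{ and }\tau^{i,2}_t\ge\theta^i_t\big).\tag{3}$$

Coarse stocks of feasible plans are therefore nonnegative. Distinguishing whether or not the item is produced in period $t$ gives the valid MIR inequality

$$\rho^i_{t-1}+\delta^i_t\sum_{j\in\mathcal N}y^{i,j}_t\ge\delta^i_t.\tag{4}$$

In each period, a module is *closed* to an item unless we *open* it. On the face constructed below, the variables of closed modules are zero.

### 4.3. Carrying a binary decision

We store a *flag* $\zeta\in\{0,1\}$ in a tracked item. The construction attaches to the item a nonzero integer $D$, and the flag *prescribes* the coarse stock $(-D)^++\zeta D$. A *step* is a period in which exactly one module $j$ is open to the item. There are two kinds:

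| Step | New value $D'$ | Coarse demand | Prescribed $y^{i,j}_t$ |
|---|---|---|---|
| $j^+$ | $D+w_j$ | $(-D)^+-(-D')^+$ | $\zeta$ |
| $j^-$ | $D-w_j$ | $(D)^+-(D')^+$ | $1-\zeta$ |

In both cases the coarse demand is nonnegative, and the prescribed production leads to coarse stock $(-D')^++\zeta D'$. A step is *crossing* if $DD'<0$. Its coarse demand is then $|D|$.

We use the following *loops*, each of which starts and ends at $D=2$. The *effect* of a sequence of steps is the sum of $\pm e_j$ over its steps $j^\pm$.

| Loop | Values of $D$ | Effect |
|---|---|---|
| $2^-1^+1^-2^+$ | $2,-1,1,-1,2$ | $0$ |
| $j^-j^+$, for $j\ge2$ | $2,\,2-w_j,\,2$ | $0$ |
| $3^-2^+1^-2^+$ | $2,-2,1,-1,2$ | $f_1=2e_2-e_1-e_3$ |
| $2^-1^-3^+1^-2^+$ | $2,-1,-3,1,-1,2$ | $f_2=e_3-2e_1$ |
| $3^-(c+1)^+$, for $3\le c<n$ | $2,-2,2$ | $f_c=e_{c+1}-e_3$ |

The loops in the first two rows are *neutral*, and the others require $n\ge3$. We also use the reversed loops, obtained by reversing both the order and the signs. They have the opposite effects.

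**Lemma 1.** *Suppose that a feasible plan uses no closed module and satisfies (4) with equality at all crossing steps of a loop. Then, throughout the loop, the item's coarse stock and production are those prescribed by a single flag. Conversely, the prescribed values make (4) tight at crossing steps.*

**Proof.** At a crossing step, equality in (4) means that $(\rho^i_{t-1},y^{i,j}_t)$ is $(|D|,0)$ or $(0,1)$. These are exactly the pairs prescribed by the two flags. Since the coarse stock determines the flag, consecutive crossing steps have the same flag.

The only other steps use module 1 and move $D$ between $-1$ and $-3$. Each lies between two crossing steps, with flags $\zeta$ and $\zeta'$, say. It changes the coarse stock from $(1-\zeta)|D|$ to $(1-\zeta')|D'|$. This change is even, because $w_1=2$ and the coarse demand is $0$ or $2$. Hence $\zeta=\zeta'$, and the production is as prescribed. □

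A tracked item $i'$ can also *drive* a step $j^\pm$ of another item $i$. To do so, $i'$ performs a neutral loop containing $j^\mp$. In the period of that step, module $j$ is also opened to $i$, and we require equality in (1b). Then $y^{i,j}_t=\zeta$ for $j^+$ and $y^{i,j}_t=1-\zeta$ for $j^-$, where $\zeta$ is the flag of $i'$. A driven step places no demand on $i$ and does not count as a crossing step of $i$.

Each counter is assigned an item and a vector. An *increment* of the counter is a sequence of steps of that item whose effect is that vector, and a *decrement* has the opposite effect.

- An untracked item holds $n$ counters, with vectors $e_1,\dots,e_n$. They are updated by single steps driven by item 1.
- For $n\ge3$, a tracked item holds $n-1$ counters, with vectors $f_1,\dots,f_{n-1}$. They are updated by the loops above and their reversals.
- For $n=2$, a tracked item holds one counter, with vector $f_1=2e_2-3e_1$. An increment consists of the steps $2^+2^+1^-1^-1^-$, driven by another tracked item, and then a period of coarse demand $6$. A decrement has the signs reversed. For either flag the five steps add $6$ to the coarse stock, so the update restores its previous value.

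This gives $mn-k$ counters, and the vectors held by each item are linearly independent. Counter 1 is the one given by item 1 and $f_1$. The second entry of $f_1$ is $2$, and that of every other $f_c$ is $0$.

### 4.4. The instance

We go through the blocks $g$ in order, and through the options $\ell=0,\dots,L_g$ of each block. For each option we schedule the following operations one after another. Items not involved in a period stay idle.

(a) *Test*, in reading blocks only. Item 1 performs $2^-1^+1^-2^+$. In the period $t$ of the second step, we set $\theta^1_t=N_t+2\ell$, where $N_t$ is the number of steps $2^-$ of item 1 so far, including driven ones.

(b) *Switch.* Each tracked item in turn has one period with module 1 open and no coarse demand, and then performs $2^-2^+$.

(c) *Synchronization.* For $i=2,\dots,k$, items $i$ and 1 both perform $2^-2^+$, with the step $2^+$ of item $i$ in the same period as the step $2^-$ of item 1.

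(d) *Update.* We perform $\|A_{g,\ell}-A_{g,\ell+1}\|_1$ increments and decrements that sum to $A_{g,\ell}-A_{g,\ell+1}$.

Each block ends with a period in which all modules are closed and every tracked item has coarse demand $2$.

After the last block comes period $T$, with all modules closed and $d^i_{1T}=C\cdot\bar\tau^i$. Here $\bar\tau^i$ is the sum of $e_j$ over all steps $j^-$ of item $i$, plus $Ge_1$ if $i$ is tracked.

All demands are nonnegative. Indeed, a threshold is removed only in a period of coarse demand $1$, and $B^n\theta^1_t<H$. Moreover, the coarse demand of each loop or update of a tracked item equals the sum of $w_j$ over its steps $j^-$. Its total coarse demand is thus $w\cdot\bar\tau^i$, which gives $d^i_T\ge0$.

**Theorem 2.** *Assume (2). For every program with $mn-k$ counters, the instance above has a horizon linear in the length of the program, and the run polytope is a coordinate projection of a face of its convex hull. This holds for both $m$-DLS-MC-WB and $m$-DLS-MC-L($k$).*

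**Proof.** The bound on $T$ follows from the schedule. Let $F$ be the face on which the following valid inequalities are tight:

- $y^{i,j}_t\ge0$ for closed modules;
- (4) at crossing steps;
- (1b) for modules open to two items;
- $s^i_T\ge0$ for all items.

Consider a plan in $F$, and a block that the tracked items enter with coarse stock $0$, as they do the first. By Lemma 1, the coarse stock after each switch period is $2\zeta$ for a flag $\zeta$, and all other operations preserve it. Production in a switch period raises the flag from $0$ to $1$. The last period of the block requires flag $1$ and resets the coarse stock to $0$. By induction, each tracked item thus produces in exactly one switch period of each block.

In (c), equality in (1b) says that the flags of items $i$ and 1 agree. All tracked items therefore switch at the same option $\ell_g$. Let $z_{g,\ell}$ be the variable of item 1 in the switch period of option $\ell$.

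The update of option $\ell$ is performed with flag $1$ exactly when $\ell\ge\ell_g$, and

$$\sum_{\ell\ge\ell_g}(A_{g,\ell}-A_{g,\ell+1})=A_{g,\ell_g}.$$

A step $j^+$ adds $\zeta e_j$ to $\tau^i$, and a step $j^-$ adds $e_j-\zeta e_j$. Hence $\tau^i_T-\bar\tau^i$ is the combination of the vectors held by item $i$ whose coefficients are the final values of its counters. Since $C\cdot\tau$ determines $\tau$ and these vectors are independent, the equations $s^i_T=0$ hold exactly when all counters end at zero.

Next consider the threshold period $t$ for option $\ell$ of a reading block. There $D=1$, so the coarse stock equals the flag. If $\ell_g<\ell$, the flag is $1$ and (3) holds. Otherwise the flag has been $0$ since the block began, so $\tau^{1,2}_t=N_t+2v_g$, and (3) becomes $v_g\ge\ell$. The tests of the block together say exactly that $v_g\ge\ell_g$. Both sides are linear in $z$, so requiring equality in all reading blocks defines a face $F'$ of $F$. Every plan in $F'$ gives a run.

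Conversely, given a run, let the tracked items switch at the options $\ell_g$ and follow the prescribed production. This plan satisfies (1b) and has nonnegative coarse stocks. By the equivalences above, it is feasible and lies in $F'$. Its coarse stocks never exceed $8$, so the stock of every tracked item stays below $9H<3C^n$. The stock limits therefore hold as well. □

## 5. A polytope with large extension complexity

We use two standard facts [3,15]. First, taking a face or an affine image does not increase extension complexity. Second, let $P$ be a polytope of positive dimension. Any matrix whose rows are affine functions nonnegative on $P$, evaluated at points of $P$, is a sum of $\operatorname{xc}(P)$ nonnegative matrices of rank at most one.

Let $\Sigma=\{0,\dots,q-1\}$, and let $[\,\cdot\,]$ be the indicator of a condition. To each $(u,a,b)\in\Sigma^R\times\mathbb Z_K\times\mathbb Z_K$ associate the 0/1 vector that indicates

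- the value of $(u_\alpha,u_\beta,a)$, for each $\alpha<\beta$;
- the value of $(u_\alpha,u_\beta,b)$, for each $\alpha<\beta$;
- the value of $b-a$.

Let $Q(q,R,K)$ be the convex hull of these $q^RK^2$ vectors.

### 5.1. Two counting lemmas

For a tuple $S=(S_1,\dots,S_R)$ of subsets of $\Sigma$, let $\nu(S,u)=\sum_\alpha[u_\alpha\in S_\alpha]$. Call a product set $\mathcal S\times\mathcal U$ of pairs $(S,u)$ *clean* if $\nu$ never equals $1$ on it.

**Lemma 2.** *A clean set contains at most $2^{qR}$ pairs with $\nu=0$.*

**Proof.** We use induction on $R$, the case $R=0$ being trivial. For $V\subseteq\Sigma$, define

$$\mathcal S_V=\{S':(S_1,S')\in\mathcal S\text{ for some }S_1\subseteq V\},$$
$$\mathcal U_V=\{u':(u_1,u')\in\mathcal U\text{ for some }u_1\notin V\}.$$

Each $\mathcal S_V\times\mathcal U_V$ is clean.

Take a pair $((S_1,S'),(u_1,u'))\in\mathcal S\times\mathcal U$ with $\nu=0$, and let $Y=\{x:(x,u')\in\mathcal U\}$. Cleanness gives $S_1\cap Y=\emptyset$. For $V=S_1\cup(Y\setminus\{u_1\})$, the pair $(S',u')$ lies in $\mathcal S_V\times\mathcal U_V$ and has $\nu=0$. The triple $(V,S',u')$ determines the original pair, because $S_1=V\setminus Y$ and $\{u_1\}=Y\setminus V$. By induction, there are at most $2^q\,2^{q(R-1)}$ such triples. □

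In a digraph, call a vertex set $J$ *closed* if no arc leaves it. Let $\Gamma(J)$ be the set of heads of arcs with tail in $J$.

**Lemma 3.** *In a digraph without loops, a uniformly random vertex set $J$ is closed and satisfies $|\Gamma(J)|\ge\mu$ with probability at most $2^{-\mu/4}$.*

**Proof.** Fix such a set $J$, and choose a predecessor in $J$ for each vertex of $\Gamma(J)\subseteq J$. Color the vertices red and blue at random. Each vertex of $\Gamma(J)$ is red with a blue chosen predecessor with probability $1/4$. Hence there is a set $I\subseteq J$ with $|I|\ge\mu/4$, all of whose vertices have a predecessor in $J\setminus I$.

For every $I'\subseteq I$, the smallest closed set containing $J\setminus I'$ is $J$. Each $J$ under consideration is thus the closure of at least $2^{\mu/4}$ sets, and every set has only one closure. □

### 5.2. The lower bound

**Theorem 3.** *Let $q,R\ge2$, $K\ge4$, and $\mu=\lceil4\log_2(4q^RK^4)\rceil$. Then*

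$$\operatorname{xc}\big(Q(q,R,K)\big)\ge\frac{K^2(q/2)^R}{4\mu}.$$

**Proof.** *Valid inequalities.* For $J\subseteq\mathbb Z_K$ and $h\in\mathbb Z_K$, put

$$\phi_{J,h}(a,b)=[a+h\in J]+[b\notin J]-[b=a+h].$$

This function is nonnegative. It vanishes if $b=a+h$, and also if $b\in J$ and $a+h\notin J$.

Define a matrix $M$ with columns $(u,a,b)$ and rows $(S,J,a_0,b_0)$, where $a_0\in\mathbb Z_K$ and $b_0\in J$. Writing $h=b_0-a_0$ and $\nu=\nu(S,u)$, its entries are

$$M=\phi_{J,h}(a,b)+\nu\,[b=b_0]+\nu(\nu-2)\,[a=a_0].\tag{5}$$

Each row is a linear function of the coordinates of $Q$. The entry is nonnegative for $\nu=0$. For $\nu\ge1$ it is nonnegative because it equals

$$\phi_{J\setminus\{b_0\},h}(a,b)+(\nu-1)[b=b_0]+(\nu-1)^2[a=a_0].$$

For $a=a_0$ and $b\in J$, formula (5) reduces to

$$M=(\nu-1)^2+(\nu-1)[b=b_0].\tag{6}$$

Write $M$ as a sum of $N=\operatorname{xc}(Q)\le q^RK^2$ nonnegative *terms* of rank at most one. The support of each term is the product of a set of rows and a set of columns, and $M$ is positive on it.

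*Choice of $J$.* For each term $\omega$ and each pair $(a_0,b_0)$, form a digraph on $\mathbb Z_K\setminus\{b_0\}$. It has an arc from $b$ to $a+h$ for every column $(u,a,b)$ of $\omega$ with $a\ne a_0$ and $b\ne b_0$. This digraph does not depend on $S$ or $J$. On these columns, (5) equals $\phi_{J,h}$. Hence, if $\omega$ contains the row $(S,J,a_0,b_0)$, then the digraph has no loops and $J\setminus\{b_0\}$ is closed.

Choose $J$ uniformly at random and apply Lemma 3 to each loopless digraph. The probability that $J\setminus\{b_0\}$ is closed with at least $\mu$ heads in one of them is at most $NK^2\,2^{-\mu/4}\le1/4$. Also, $|J|\ge K/2$ with probability at least $1/2$. Fix a set $J$ with $|J|\ge K/2$ that avoids the first event, and consider only rows with this $J$.

Let $X_\omega(J')$ be the set of values $a$ that occur in a column $(u,a,b)$ of $\omega$ with $b\in J'$. Allowing for the value $a=a_0$, we have

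$$|X_\omega(J\setminus\{b_0\})|\le\mu\quad\text{whenever }\omega\text{ contains a row }(S,J,a_0,b_0).\tag{7}$$

Say that $\omega$ *serves* $a_0$ if it contains a row $(S,J,a_0,b_0)$ with $a_0\in X_\omega(J\setminus\{b_0\})$. A term serves at most $2\mu$ values. If all its rows have the same $b_0$, this follows from (7). Otherwise $X_\omega(J)$ is the union of two of the sets in (7).

*Counting.* Fix $a_0$ and a pair $(S,u)$ with $\nu=0$. Consider the submatrix with rows $(S,J,a_0,b_0)$ and columns $(u,a_0,b)$, where $b_0,b\in J$. By (6), its entries are $[b\ne b_0]$, so its rank is $|J|$. At least $|J|$ terms are therefore nonzero on it. Each of them serves $a_0$, since the diagonal is zero. There are $K\,q^R\,2^{(q-1)R}$ such submatrices.

Now fix a term $\omega$ and a value $a_0$ that it serves. Let $\mathcal S$ consist of the tuples $S$ in its rows $(S,J,a_0,b_0)$. Let $\mathcal U$ consist of the vectors $u$ in its columns $(u,a_0,b)$ with $b\in J$. Since (6) vanishes for $\nu=1$, the set $\mathcal S\times\mathcal U$ is clean. By Lemma 2, $\omega$ is nonzero on at most $2^{qR}$ of the submatrices belonging to $a_0$. Consequently,

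$$K\,q^R\,2^{(q-1)R}\,|J|\le N\cdot2\mu\cdot2^{qR},$$

and the claim follows from $|J|\ge K/2$. □

## 6. Lower bounds for $m$-DLS-MC-(W)B and $m$-DLS-MC-L($k$)

### 6.1. A short program for $Q$

Fix $\kappa\ge2$ and $p\ge2$, and let $R=(\kappa-1)p$ and $K=q^p$. Let $\pi_1,\dots,\pi_R$ be the vectors $(2Rq)^xe_c$ with $0\le x<p$ and $2\le c\le\kappa$. Consider the following program.

1. For each $\alpha$, a block selects $u_\alpha\in\Sigma$ and adds $-2(R-1)u_\alpha\pi_\alpha$.
2. A block selects $a\in\{0,\dots,K-1\}$ and adds $ae_1$.
3. For each $\alpha<\beta$, there are two blocks. The first selects a *copy* $u'\in\Sigma$ for $\alpha$ and a copy $u''\in\Sigma$ for $\beta$, with options ordered by $u'+qu''$. It adds $u'\pi_\alpha+u''\pi_\beta+K(u'+qu'')e_1$. The second is a reading block with options $\ell=0,\dots,q^2K-1$, and adds $-K\lfloor\ell/K\rfloor e_1$.
4. A block selects an integer from $-K+1,\dots,K-1$, listed in increasing order, and adds it to counter 1. A reading block with options $b=0,\dots,K-1$ follows and adds nothing.
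5. Part 3 is repeated.
6. A block selects $\ell\in\{0,\dots,K-1\}$ and adds $-\ell e_1$.

**Lemma 4.** *For fixed $\kappa$ and $p$, this program has length $O(q^{p+2})$, and $Q(q,R,K)$ is a linear image of a face of its run polytope.*

**Proof.** The number of blocks is constant. Each has $O(q^2K)$ options, and its entries for counter 1 are monotone and of order $q^2K$. Blocks that change other counters have at most $q^2$ options, and their entries for those counters are $O(q^p)$. This gives the length.

In a run, each $\alpha$ receives $2(R-1)$ copies. Let $E_\alpha$ be the sum of $u'-u_\alpha$ over these copies, so that $|E_\alpha|<2Rq$. Counters $2,\dots,\kappa$ end at zero exactly when $\sum_\alpha E_\alpha\pi_\alpha=0$. Reducing each coordinate modulo $2Rq$ and dividing, repeatedly, shows that every $E_\alpha$ is zero. Therefore

$$\sum_\alpha\sum_{\text{copies }u'\text{ for }\alpha}\big((u')^2-u_\alpha^2\big)=\sum_\alpha\sum_{\text{copies }u'\text{ for }\alpha}(u'-u_\alpha)^2\ge0.$$

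The left side is linear in the option indicators. Equality thus defines a face, on which every copy for $\alpha$ equals $u_\alpha$.

Each pair of blocks in part 3 returns counter 1 to $a$. Part 4 changes it to $b$, and each pair in part 5 returns it to $b$. The runs on the face therefore correspond exactly to the triples $(u,a,b)$. The reading blocks of parts 3 and 5 select the options $a+K(u_\alpha+qu_\beta)$ and $b+K(u_\alpha+qu_\beta)$, and part 4 selects $b-a$. Every coordinate of $Q$ is thus a sum of option indicators. □

### 6.2. Size of tight formulations

**Theorem 4.** *Assume (2), and let $\varepsilon>0$. The worst-case size of each of $m$-DLS-MC-L($k$), $m$-DLS-MC-WB, and $m$-DLS-MC-B is $\Omega(T^{mn-k+1-\varepsilon})$. In particular, for $m$-DLS-MC-(W)B it is $\Omega(T^{mn-\varepsilon})$ if $n\ge3$, and $\Omega(T^{2m-1-\varepsilon})$ if $n=2$ and $m\ge2$. Integer capacities of order $T^{n+1}$ suffice.*

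**Proof.** Let $\kappa=mn-k\ge2$, and fix $p\ge2$ with $(\kappa+1)p/(p+2)>\kappa+1-\varepsilon$. For large $T$, Theorem 2 converts the program of Lemma 4, for some $q=\Theta(T^{1/(p+2)})$, into an instance with at most $T$ periods. With or without stock limits, its extension complexity is at least that of $Q(q,R,K)$. By Theorem 3, this is

$$\Omega\big(q^{(\kappa+1)p}/\log q\big)=\Omega(T^{\kappa+1-\varepsilon}).$$

The convex hull without backlogging is the face $r=0$ of the convex hull with backlogging, so the bound carries over. The two special cases are $k=1$ and $k=2$. □

Theorems 1 and 4 give the table in Section 1.2.

**Remark 1.** For linear costs, the Lagrangian dual of [7] optimizes over the intersection of (1b) with the $m$ single-item convex hulls. This relaxation has size $O(T^{n+1})$. For $m\ge2$ and $n\ge3$, any system of cuts and auxiliary variables that makes it tight must add at least $T^{mn-o(1)}$ inequalities in the worst case.

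**Remark 2.** Theorem 4 concerns formulations that are exact for all linear objectives, and its capacities grow with $T$. It does not exclude smaller formulations for bounded capacities, for restricted costs, or for approximation.

### 6.3. Running time

Abboud et al. [1] proved the following under the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$ there is $\eta>0$ such that Subset Sum with $N$ numbers and target $W$ cannot be solved in $O(W^{1-\varepsilon}2^{\eta N})$ time.

**Corollary 1.** *Fix $m\ge1$, $n\ge3$, and $0<\varepsilon<1$. Under SETH, $m$-DLS-MC-WB with nonnegative setup costs and no other costs cannot be solved in $O(T^{mn-1-\varepsilon})$ time.*

**Proof.** Take a Subset Sum instance with all numbers at most $W$. Let $\kappa=mn-1$, and write the numbers with $\kappa$ digits in base $K=\lceil(W+1)^{1/\kappa}\rceil$. For each number, use a block that adds either zero or its digit vector. For each $c<\kappa$, use a carry block whose option $\ell\in\{0,\dots,N\}$ adds $\ell(e_{c+1}-Ke_c)$. A last block subtracts the digit vector of $W$. This program has length $O(NK)$ and no reading blocks, and it has a run exactly when some subset sums to $W$.

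Apply Theorem 2 with $k=1$. The sum of the slacks of the inequalities defining $F$ is an affine function of $y$, and it attains zero exactly when a run exists. Its coefficients are nonnegative: $s^i_T$ contributes $C^j$ to the coefficient of $y^{i,j}_t$, and the only possible negative contribution is a single $-1$ from (1b). Use these coefficients as setup costs. The instance is built with $O(T)$ arithmetic operations, so the stated running time would solve Subset Sum in $N^{O(1)}W^{1-\varepsilon/\kappa}$ time. □

## 7. Conclusion

The linear-size formulations for one module have no counterpart for several modules. Already for $n=2$, the exponent of $T$ grows linearly with the number of items. Under stock limits satisfying (2), the exponent is exactly $mn-k+1$. Without stock limits, it lies between $mn$ and $mn+1$ for $n\ge3$, and its exact value remains open. By the counting in Theorem 1, a larger lower bound would have to use plans in which all items are far from zero stock at the same time.
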